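# A TWO-THIRDS LAW FOR HIGH-DIMENSIONAL QUANTILE REGRESSION: REGRESSION RANK SCORES AND THE SPARSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference over a range of quantiles rests on approximating the quantile regression process by a Brownian bridge, and standard errors are computed from the increments of that process. We determine these increments when the number $p$ of Gaussian regressors grows at any rate from $\log^9n$ to a fixed fraction of $n$. Over quantile distances between $1/(n\sqrt p)$ and $p/n$, the process converges to fractional Brownian motion with Hurst index $2/3$. The lower end of this range is exact up to logarithms. When $p=o(n)$, a single distribution-free function describes the passage to the Brownian regime, and the rank score estimator of the sparsity function is uniformly consistent down to the same scale, which can be far below $1/n$. When $p/n$ has a positive limit, that estimator can give intervals that undercover, and a ratio of primal and dual increments repairs them. The main tool is an exact formula for the law of the solution of a linear program on a random subspace.

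**Keywords:** Quantile process; regression rank scores; fractional Brownian motion; sparsity function; increasing dimension.

## 1 Introduction

Quantile regression is seldom used at a single quantile. Tests of heterogeneity compare fits across levels, and even one standard error is usually obtained by differencing two neighboring fits. We study how the fit moves with the level in the linear model
$$Y_i=\beta_0^*+X_i^T\beta^*+u_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $X_i\in\mathbb R^p$ and the errors are i.i.d. with distribution function $F$ and density $f$. The regression quantile $(\hat\beta_0(\tau),\hat\beta(\tau))$ of Koenker and Bassett (1978) minimizes $\sum_i\rho_\tau(Y_i-\beta_0-X_i^T\beta)$, where $\rho_\tau(r)=r(\tau-1\{r<0\})$. The dual solution $\hat\xi(\tau)\in[0,1]^n$ is the vector of regression rank scores (Gutenbrunner and Jurečková, 1992). For fixed $p$ both lead to Brownian bridge limits. The scale of the first is the sparsity function $\varsigma(\tau)=1/f(F^{-1}(\tau))$. In a single sample, the quotient estimator of $\varsigma$ (Siddiqui, 1960) needs a bandwidth $h\gg1/n$.

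Much work has extended this theory to growing dimension. Belloni et al. (2019) treat unpenalized fits. For sparse models, Bradic and Kolar (2017) obtain a Brownian bridge limit for a debiased estimator, while Giessing and Wang (2023) and Jacobson et al. (2026) allow heteroscedastic errors. These results use Bahadur representations, whose remainders hide the small increments. Bradic and Kolar also propose estimating $\varsigma$ by a second difference of a rank score statistic. With $s$ active variables, their bound gives consistency when $h^2\gg s\sqrt{\log(p\vee n)/n}$, which requires $s\ll\sqrt n$ and $h\gg n^{-1/4}$. Their proof passes through the unpenalized rank scores on the active variables. Those scores are our subject, with $p$ in place of $s$.

When $p/n$ has a positive limit, a single fit is described by a system of scalar equations (El Karoui et al., 2013; Thrampoulidis et al., 2018). Bai et al. (2021) and Gibbs et al. (2025) develop this description for quantile regression and its dual. Bellec and Koriyama (2024) find the limiting correlation of two subsampled fits for smooth losses. None of these results resolves increments that vanish polynomially in $n$.

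We show that a new regime appears as soon as $p$ exceeds a power of $\log n$. For $p=o(n)$, ignoring logarithms at the lowest threshold, the picture is as follows.

| Quantile distance | $\lVert\hat\xi(\tau+h)-\hat\xi(\tau)\rVert_2^2$ |
|---|---|
| $p/n\ll h\ll1$ | $nh$, as for Brownian motion |
| $1/(n\sqrt p)\ll h\ll p/n$ | $\{9\pi/(8p)\}^{1/3}(nh)^{4/3}$ |
| $h\ll1/(n\sqrt p)$ | $O_P(n^2h^2)$, on average over $\tau$ |

The constant in the middle row depends on neither $F$ nor $\tau$. In that range every linear functional of $\hat\beta$, sparse or dense, is asymptotically a fractional Brownian motion with index $2/3$. When $p$ is proportional to $n$, the same exponent holds and the Brownian range disappears. Throughout, the design is Gaussian, $p<n$, and no penalty or sparsity is used.

### 1.1 Organization of the Paper

Section 2 describes the primal and dual paths. Section 3 states the local law. Sections 4 and 5 apply it to the sparsity function and to confidence intervals. Section 6 discusses its scope, and Section 7 contains the proofs.

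### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm or for cardinality, and $P_E$ for the projection onto $E$. Let $\kappa_n=p/n$, $\operatorname{clip}(w)=\min(1,\max(0,w))$, and $\mathcal T=[\epsilon,1-\epsilon]$ for a fixed $\epsilon\in(0,1/2)$. The symbol $\sim$ means that the ratio tends to one, in probability for random quantities. Uniformity over $h_n\le h=o(c_n)$ means uniformity over $h_n\le h\le\bar h_n$ for every deterministic $\bar h_n=o(c_n)$, and likewise for $O(c_n)$. The constant $C$ may change between appearances.

## 2 Preliminaries: primal and dual paths

We use the following conditions.

- **(D)** The density $f$ is bounded, continuous and positive, and $\mathbb E|u_1|^{\eta}<\infty$ for some $\eta>0$.
- **(X)** The $X_i$ are i.i.d. Gaussian with any mean and any nonsingular covariance, independent of the errors.
- **(P)** $p\ge\log^9n$ and $p/n\to\kappa\in[0,1)$.

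Let $\mathbf X$ be the column-centered design and $V$ its column space. Then $V$ is a Haar distributed $p$-dimensional subspace of $\mathbf 1^\perp$. The rank scores solve
$$\max Y^T\xi\quad\text{s.t.}\quad \mathbf X^T\xi=0,\quad \mathbf 1^T\xi=n(1-\tau),\quad\xi\in[0,1]^n.\tag{2.1}$$
Put $a=\xi-(1-\tau)\mathbf 1$ and $m=\mathbf X(\hat\beta-\beta^*)$. The residual vector is $r=u-q\mathbf 1-m$, where $q$ differs from the mean fitted value $\hat Q(\tau)$ by a term free of $\tau$. The optimality conditions are
$$m\in V,\qquad a\perp\mathbf 1,\qquad a\perp V,\qquad(r_i,\xi_i)\in\Gamma\ \text{ for all }i,\tag{2.2}$$
where $\Gamma$ consists of the three segments $(-\infty,0]\times\{0\}$, $\{0\}\times[0,1]$ and $[0,\infty)\times\{1\}$. We call a solution $(\tau,q,m,\xi)$ of (2.2) a *state*, and set $B=\{i:r_i=0\}$. Primes mark a second state and $\Delta$ marks differences. Since $\Delta r\perp\Delta a$,
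$$\sum_i\Delta r_i\,\Delta\xi_i=n\,\Delta\tau\,\Delta q.\tag{2.3}$$
Every summand is nonnegative, which recovers the monotonicity of $\hat Q$ (Bassett and Koenker, 1982).

Identity (2.3) suggests the exponent. Measure residuals in units of $p/n$, and suppose that each observation moves a distance of order $d$ along $\Gamma$ when $\Delta\tau=h$. Only observations that turn a corner contribute. There are about $pd$ of them, and each contributes about $(p/n)d^2$. If the right side is of order $nh^2$, then $d^3\asymp(nh/p)^2$. Section 7 turns this heuristic into a proof.

For $\kappa>0$ the constants come from the usual scalar system. Let $u\sim F$ and $z\sim N(0,1)$ be independent. Put $W=u+\sigma z$, with density $f_W$, and $\xi=\operatorname{clip}((W-L)/b)$. The system is
$$\mathrm P(L<W<L+b)=\kappa,\qquad \mathrm E\xi=1-\tau,\qquad b^2\operatorname{Var}\xi=\kappa\sigma^2.\tag{2.4}$$

**Proposition 2.1.** *Under (D), for $\kappa,\tau\in(0,1)$, system (2.4) has a unique solution $(\sigma,L,b)$ with $\sigma,b>0$. It is continuous in $\tau$, and $Q_\kappa(\tau)=L+b(1-\tau)$ is strictly increasing.*

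Bellec and Koriyama (2023) prove existence and uniqueness for such systems without an intercept. For $\kappa>0$ define
$$\omega(\tau)=\frac{b\sqrt{1-\kappa}}{\kappa},\qquad A(\tau)=\Big(\frac{9\pi}{2}\Big)^{1/3}\left[\frac{\kappa^2Q_\kappa'(\tau)}{b^2\{f_W(L)+f_W(L+b)\}}\right]^{2/3}.$$
For $\kappa=0$ set $Q_0=F^{-1}$, $\omega=\varsigma$ and $A=(9\pi/8)^{1/3}$.

## 3 Uniform Local Law

Let $\psi(s)=s^2-|s|^3/3$ for $|s|\le1$, and $\psi(s)=|s|-1/3$ otherwise. Define $\Lambda(t)\ge0$ by
$$\Lambda(t)=\mathrm E\,\psi\big(t+\sqrt{\Lambda(t)}\,\zeta\big),\qquad\zeta\sim N(0,1).\tag{3.1}$$
The solution is unique and satisfies
$$\Lambda(t)\sim(9\pi/8)^{1/3}t^{4/3}\quad(t\downarrow0),\qquad\Lambda(t)\sim t\quad(t\to\infty).\tag{3.2}$$
Put $h_n=\log^{11}n/(n\sqrt p)$. In the theorems, $\Delta$ is the increment from $\tau$ to $\tau+h$. Any minimizer may be used where the regression quantile is not unique.

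**Theorem 3.1.** *Assume (D), (X) and (P). Then $Q_\kappa$ has a positive continuous derivative, and the following hold uniformly in $\tau\in\mathcal T$ and in the stated ranges of $h$.*

*(a) For $h_n\le h=o(1)$, $\ \Delta\hat Q\sim Q_\kappa'(\tau)\,h$.*

*(b) For $h_n\le h=o(p/n)$, $\ |\Delta\hat\xi|^2\sim p\,A(\tau)\,(nh/p)^{4/3}$.*

*(c) If $\kappa=0$, then for $h_n\le h=o(1)$, $\ |\Delta\hat\xi|^2\sim p\,\Lambda(nh/p)$.*

*(d) For $h_n\le h=o(1)$ with $h=O(p/n)$, $\ |\mathbf X\Delta\hat\beta|^2\sim\kappa_n\,\omega(\tau)^2\,|\Delta\hat\xi|^2$.*

For a deterministic loading $x=x_n\ne0$, write $\nu^2=x^T(\mathbf X^T\mathbf X)^{-1}x$.

**Theorem 3.2.** *Assume (D), (X) and (P), and fix $\tau\in\mathcal T$ and $t_0>0$. If $h_n\log n\le h=o(p/n)$, then*
$$t\mapsto\frac{x^T\{\hat\beta(\tau+th)-\hat\beta(\tau)\}}{\nu\,\omega(\tau)A(\tau)^{1/2}\,\kappa_n^{-1/6}\,h^{2/3}}$$
*converges weakly in $\ell^\infty[-t_0,t_0]$ to standard fractional Brownian motion with Hurst index $2/3$. If $\kappa=0$ and $h=p/n$, the same numerator divided by $\nu\varsigma(\tau)\kappa_n^{1/2}$ converges to the centered Gaussian process $G$ with $G(0)=0$ and $\mathbb E\{G(t)-G(s)\}^2=\Lambda(|t-s|)$.*

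The lower limit on $h$ cannot be improved beyond its logarithmic factor.

**Proposition 3.3.** *Under the same conditions, for $0<h\le\epsilon/2$, $\int_{\mathcal T}|\Delta\hat\xi|^2d\tau=O_P(n^2h^2)$. Hence (b) fails whenever $h=o(1/(n\sqrt p))$.*

At the smallest scale only a polylogarithmic number of observations turn a corner, so the proof needs a very precise Gaussian approximation. The next lemma supplies it. It is related to conic integral geometry (Amelunxen et al., 2014) and to Kac–Rice analyses of empirical risk minimization (Asgari et al., 2025). We apply it twice, conditioning on one fit to study a second, as Celentano and Montanari (2021) do with Gordon's inequality.

Let $\Phi$ be a finite polyhedral convex function on $\mathbb R^N$, and let $V$ be a Haar subspace of dimension $k\in[3,N-3]$. Call $(m,y)$ *optimal* if $m\in V$ and $y\in\partial\Phi(m)\cap V^\perp$. Let $E^\perp$ be the direction space of $\partial\Phi(m)$, and put $m_0=P_{E^\perp}m$ and $y_0=P_Ey$.

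**Lemma 1.** *The following hold on the event that some optimal pair has $m\ne0$ and $y\ne0$.*

*(a) Almost surely the pair is unique, $m_0$ and $y_0$ are nonzero, and $\partial\Phi(m)$ has dimension $k$ and contains $y$ in its relative interior.*

*(b) Let $\chi_1^2,\chi_2^2$ be chi-squared with $N-k+1$ and $k+1$ degrees of freedom, independent of each other and of $V$. Put $g=\chi_1m/|m|+\chi_2y/|y|$. If $\Phi$ is $R$-Lipschitz, then for every Borel set $\mathcal A$,*
$$\Pr\big(g\in\mathcal A;\ R^{-1}\le|m|,|y|\le R;\ \chi_1,\chi_2\le R\big)\le2R^6\Pr\big(N(0,I_N)\in\mathcal A\big).$$

*(c) Given $(m,y)$, the subspace $V\cap m^\perp$ has a density of $L^2$ norm at most $k$ with respect to Haar measure on the $(k-1)$-dimensional subspaces of $\{m,y\}^\perp$.*

*(d) Let $w\in E$ be a function of $(m,y)$, and let $\tilde w\in V^\perp$ satisfy $P_E\tilde w=w$. Then*
$$\mathbb E\big[|\tilde w|^2\mid m,y\big]\le Ck\,\frac{|y|^4}{|y_0|^4}\Big(|w|^2+\frac{\langle m,w\rangle^2}{|m_0|^2}\Big).$$
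*The same holds with $(V^\perp,E,k,m,m_0,y,y_0)$ replaced by $(V,E^\perp,N-k,y,y_0,m,m_0)$.*

## 4 Estimation of the Sparsity Function

With a constant score function, the second difference estimator of Bradic and Kolar (2017) becomes
$$\hat\varsigma_h(\tau)=-\frac1{nh^2}\,Y^T\{\hat\xi(\tau+h)-2\hat\xi(\tau)+\hat\xi(\tau-h)\}.$$

**Theorem 4.1.** *Under (D), (X) and (P), $\hat\varsigma_h(\tau)\to Q_\kappa'(\tau)$ in probability, uniformly in $\tau\in\mathcal T$ and $h_n\le h=o(1)$. In particular, $\hat\varsigma_h$ is uniformly consistent for $\varsigma$ whenever $p=o(n)$.*

Thus adding regressors enlarges the range of valid bandwidths. Once $p$ exceeds a power of $\log n$, the window may be narrower than the gap $1/n$ between consecutive order statistics.

## 5 Confidence Intervals

When $\kappa>0$ the correct scale factor is $\omega$. Part (d) of Theorem 3.1 makes it observable. Define
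$$\hat s^2=\frac{|a(\tau)|^2}{p}\cdot\frac{|\mathbf X\Delta\hat\beta|^2}{|\Delta\hat\xi|^2}\cdot\nu^2,$$
and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile.

**Theorem 5.1.** *Assume (D), (X) and (P), and take a deterministic $h$ as in Theorem 3.1(d).*

*(a) The interval $x^T\hat\beta(\tau)\pm z_{\alpha/2}\hat s$ covers $x^T\beta^*$ with probability tending to $1-\alpha$, uniformly in $\tau\in\mathcal T$, $x$, $\beta^*$ and the design covariance.*

*(b) If $\kappa>0$, $f$ is symmetric and $\tau=1/2$, the classical interval $x^T\hat\beta(\tau)\pm z_{\alpha/2}\hat\varsigma_h(\tau)\nu\sqrt{\tau(1-\tau)}$ has limiting coverage strictly below $1-\alpha$.*

The choice $h=1/n$ is admissible whenever $p\ge\log^{22}n$.

## 6 Discussion

With many regressors the quantile process has two intrinsic scales, $p/n$ and $1/(n\sqrt p)$. The first is the fraction of interpolated observations. The two-thirds law holds between them, and the two scales are of the same order when $p$ is fixed.

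Gaussianity enters through the rotational invariance of the centered design. We have not proved the law for other designs, heteroscedastic errors or penalized fits. The results are asymptotic, and the logarithmic exponents have not been optimized.

## References

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3:224–294, 2014.

K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. *arXiv:2502.01953*, 2025.

Y. Bai, S. Mei, H. Wang, and C. Xiong. Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*, 2021.

G. Bassett and R. Koenker. An empirical quantile function for linear models with iid errors. *J. Am. Stat. Assoc.*, 77:407–415, 1982.

P. C. Bellec and T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. *arXiv:2312.13254*, 2023.

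P. C. Bellec and T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. *arXiv:2404.02070*, 2024.

A. Belloni, V. Chernozhukov, D. Chetverikov, and I. Fernández-Val. Conditional quantile processes based on series or many regressors. *J. Econometrics*, 213:4–29, 2019.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

J. Bradic and M. Kolar. Uniform inference for high-dimensional quantile regression: linear functionals and regression rank scores. *arXiv:1702.06209*, 2017.

M. Celentano and A. Montanari. CAD: debiasing the Lasso with inaccurate covariate model. *arXiv:2107.14172*, 2021.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.*, 110:14557–14562, 2013.

I. Gibbs, J. J. Cherian, and E. J. Candès. Correcting the coverage bias of quantile regression. *arXiv:2511.00820*, 2025.

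A. Giessing and J. Wang. Debiased inference on heterogeneous quantile treatment effects with regression rank scores. *J. R. Stat. Soc. B*, 85, 2023.

C. Gutenbrunner and J. Jurečková. Regression rank scores and regression quantiles. *Ann. Stat.*, 20:305–330, 1992.

T. Jacobson, D. Ham, and B. Sherwood. Global inference for high dimensional quantile regression with heterogeneity. *arXiv:2610.14347*, 2026.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46:33–50, 1978.

O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.*, 25:583–595, 1987.

M. M. Siddiqui. Distribution of quantiles in samples from a bivariate population. *J. Res. Natl. Bur. Stand.*, 64B:145–150, 1960.

C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 64:5592–5628, 2018.

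# Supplementary Material

## 7 Technical Proofs

### 7.1 Preparatory Lemmas

*Proof of Lemma 1.* (a) The space is partitioned into the relative interiors of finitely many polyhedra $\mathcal C$, on each of which $\partial\Phi$ is a fixed polytope $\mathcal C^*$. Their direction spaces are orthogonal complements $E$ and $E^\perp$. A relative interior point of $\mathcal C^*$ is a subgradient exactly on $\mathcal C$.

Almost surely, a fixed subspace of dimension at most $N-k$ meets $V$ only at $0$, and one of dimension at most $k$ meets $V^\perp$ only at $0$. So the linear spans of the cell $\mathcal C$ of $m$ and of the smallest face of $\mathcal C^*$ containing $y$ have dimensions at least $N-k+1$ and $k+1$. Since $\dim\mathcal C+\dim\mathcal C^*=N$, we get that $\dim\mathcal C^*=k$, that $y$ is relatively interior, and that neither affine hull contains $0$. The optimal pairs form a product set, so they lie in $(\mathcal C\cap V)\times(\mathcal C^*\cap V^\perp)$. This is almost surely one point.

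(b) Fix such a cell, and put $e_1=m_0/|m_0|$ and $e_2=y_0/|y_0|$. The space $V$ is the graph of a map $T:E^\perp\to E$ with the matrix Cauchy density, proportional to $\det(I+T^TT)^{-N/2}$. In orthonormal bases beginning with $e_1$ and $e_2$, write
$$T=\begin{pmatrix}t&\rho^T\\ \gamma&T_1\end{pmatrix},\qquad m=|m_0|(e_1+te_2+\gamma),\qquad y=|y_0|(e_2-te_1-\rho).$$
Whether this cell is optimal depends only on $(t,\gamma,\rho)$. Put $t=\tan\theta$, $\tilde\gamma=\gamma\cos\theta$, $\tilde\rho=\rho\cos\theta$, and
$$U=(I+\tilde\gamma\tilde\gamma^T)^{-1/2}(T_1-t\tilde\gamma\tilde\rho^T)(I+\tilde\rho\tilde\rho^T)^{-1/2}.$$
Rotate $(e_1,e_2)$ through $\theta$ to $(e_1',e_2')$. In the new coordinates the graph matrix has blocks $0$, $\tilde\rho^T$, $\tilde\gamma$ and $T_1-t\tilde\gamma\tilde\rho^T$, and the change of graph parameter has determinant $1/\cos\theta$. A Schur complement gives
$$\det(I+T^TT)=(1+t^2)(1+|\tilde\gamma|^2)(1+|\tilde\rho|^2)\det(I+U^TU).$$
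The Jacobian of $(t,\tilde\gamma,\tilde\rho,U)\mapsto T$ is $(1+t^2)^{(N-2)/2}(1+|\tilde\gamma|^2)^{(k-1)/2}(1+|\tilde\rho|^2)^{(N-k-1)/2}$. Hence these four variables are independent, with densities proportional to
$$(1+t^2)^{-1},\quad(1+|\tilde\gamma|^2)^{-\frac{N-k+1}2},\quad(1+|\tilde\rho|^2)^{-\frac{k+1}2},\quad\det(I+U^TU)^{-\frac N2}.\tag{7.1}$$

So $\theta$ is uniform on $(-\pi/2,\pi/2)$. The vector $m$ is a positive multiple of $e_1'+\tilde\gamma$. Given $\theta$, polar coordinates show that $\chi_1m/|m|$ has density $\sqrt{2\pi}\langle\cdot,e_1'\rangle_+$ with respect to the standard Gaussian law on $\mathbb Re_1'\oplus(E\cap e_2^\perp)$. The same holds for $\chi_2y/|y|$ on the orthogonal complement, with $e_2'$. Thus $(\theta,g)$ has density $2\langle g,e_1'\rangle_+\langle g,e_2'\rangle_+\varphi_N(g)$, where $\varphi_N$ is the standard normal density.

On the cell, $\ell=\Phi(m)$ equals a constant plus $|m_0||y_0|\tan\theta$. Changing variables, on the event that the cell is optimal, $(\ell,g)$ has density
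$$2\,\frac{\chi_1\chi_2}{|m||y|}\,\varphi_N(g).\tag{7.2}$$

Different cells give disjoint sets of values $(\ell,g)$. Indeed, $m$ lies in the closed convex cone generated by $\{\Phi\le\ell\}$, $y$ lies in its polar, and $m\perp y$. By Moreau's decomposition, $(\ell,g)$ determines the directions of $m$ and $y$. If another candidate is $m'=\lambda m$, then $\Phi(m')=\ell=\Phi(m)+\langle y,m'-m\rangle$. So $y\in\partial\Phi(m')$ and $m'\in\mathcal C$, which forces $\lambda=1$. On the event in (b), the factor in (7.2) is at most $2R^4$, and $\ell\in[\Phi(0)-R^2,\Phi(0)]$. Integration proves (b).

(c) In the rotated coordinates, $\{m,y\}^\perp$ consists of the vectors $(-\tilde\gamma^Tv_2,\,v_1;\ \tilde\rho^Tv_1,\,v_2)$. Orthonormal coordinates on it are $(I+\tilde\rho\tilde\rho^T)^{1/2}v_1$ and $(I+\tilde\gamma\tilde\gamma^T)^{1/2}v_2$. In these, $V\cap m^\perp$ is the graph of $U$. By (7.1), its density relative to Haar measure is proportional to $J=\det(I+U^TU)^{-1}$.

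Under Haar measure, $J=\det(G_1)^2/\det(G^TG)$, where $G$ is a standard Gaussian $(N-2)\times(k-1)$ matrix with top square block $G_1$. Since $J$ is independent of $G^TG$,
$$\frac{\mathbb EJ^2}{(\mathbb EJ)^2}\le\frac{\mathbb E\det(G_1)^4}{(\mathbb E\det(G_1)^2)^2}=\prod_{j<k}\Big(1+\frac2j\Big)\le k^2.$$

(d) Applying the factorization to $U$ shows that each entry has density proportional to $(1+t^2)^{-2}$, and hence variance one. The entries are uncorrelated by sign symmetry, so $\mathbb E|U^Tv|^2=(k-1)|v|^2$. Now $\tilde w=w-T^Tw$. Write $w=(w_1,w_2)$ with $w_1=\langle w,e_2\rangle$. Let $K^2$ be the last factor in the claimed bound, and let $H^2=|y|^2/|y_0|^2=1+t^2+|\rho|^2$. The first entry of $T^Tw$ is $tw_1+\gamma^Tw_2=\langle m,w\rangle/|m_0|$, so $|\gamma^Tw_2|\le2HK$. The other entries are $\rho w_1+T_1^Tw_2$. Expressing $T_1$ through $U$ bounds their expected squared norm by $CkH^4K^2$. The second claim is symmetric. □

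**Typical arrays.** Write $\mathbb E_n=n^{-1}\sum_i$ and $\mathbb M_n=p^{-1}\sum_i$. The symbols $\mathrm P,\mathrm E$ refer to independent $u\sim F$ and $z,\zeta\sim N(0,1)$, with all other parameters held fixed. Call an array $(u_i,z_i,\zeta_i)_{i\le n}$ *typical* if $|z_i|,|\zeta_i|\le\log n$ for all $i$ and
$$|\mathbb E_n1_{\mathcal A}-\mathrm P(\mathcal A)|\le\sqrt{\mathrm P(\mathcal A)\log^2n/n}+\log^2n/n$$
for every Boolean combination $\mathcal A$ of at most $C_0$ polynomial inequalities of degree at most two. Here $C_0$ is a large absolute constant. Arrays $(u_i,z_i)$ are treated in the same way.

These sets form a VC class. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) therefore show that an i.i.d. array is atypical with probability $\pi_n\le n^Ce^{-\log^2n/4}$. Integrating over level sets, a typical array satisfies
$$|\mathbb E_nG-\mathrm EG|\le C\log^2n\,\Big\{\sqrt{\mathrm P(G\ne0)\log^2n/n}+\log^2n/n\Big\}\tag{7.3}$$
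for all the piecewise quadratic functions $G$ used below, which obey $|G|\le C(1+z^2+\zeta^2)$. Their coefficients may depend on the data.

**Representation of one state.** Let $\mathcal T_0=[\epsilon/2,1-\epsilon/2]$. We restrict all probabilities to the event
$$\max_i|u_i|\le n^{C},\qquad\min_{i\ne j}|u_i-u_j|\ge n^{-3},$$
whose probability tends to one by (D). A state can be selected by prescribing either $\tau$ or $q$. Given $u$, the pair $(m,-a)$ is then optimal for one of the following functions on $\mathbf 1^\perp$:
$$\Phi_\tau(m)=\min_q\sum_i\rho_\tau(u_i-q-m_i),\qquad\Phi^q(m)=\sum_i(u_i-q-m_i)_+.$$

Suppose the level lies in $\mathcal T_0$. Comparison with the zero fit gives $|q|,|m|\le n^C$. Almost surely $r\ne0$, so $|a|\ge\epsilon/2$. Also $m\ne0$ almost surely, since the subdifferential at $0$ has dimension at most one and so misses $V^\perp\setminus\{0\}$. Lemma 1(a) gives $|B|=p+1$ for $\Phi_\tau$ and $|B|=p$ for $\Phi^q$, with $0<\xi_i<1$ on $B$. In particular $|m|\ge n^{-3}/2$.

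Take $g$ from Lemma 1(b). Let $z$ be $-g$ plus an independent standard Gaussian vector in $\mathbb R\mathbf 1$. Put $\sigma=|m|/\chi_1$, $b=\sigma\chi_2/|a|$ and $L=q+\sigma\bar z-b(1-\tau)$. Then, exactly,
$$w_i:=\frac{u_i+\sigma z_i-L}{b}=\frac{r_i}b+\xi_i,\qquad\tilde m_i:=\frac{m_i}\sigma=\frac b\sigma a_i-z_i+\bar z.\tag{7.4}$$
Thus $\xi_i=\operatorname{clip}(w_i)$. Call the state typical if $(u_i,z_i)$ is typical and each $\chi_j^2$ is within a factor $1\pm1/\log n$ of its mean. By Lemma 1(b), a prescribed state has level in $\mathcal T_0$ and is atypical with probability smaller than any power of $n$.

**Lemma 2.** *Consider a sequence of typical states with levels tending to $\tau$. If $\kappa>0$, then $(\sigma,L,b)$ tends to the solution of (2.4). If $\kappa=0$, then $L\to F^{-1}(\tau)$, $b/\kappa_n\to\varsigma(\tau)$ and $\sigma\asymp\sqrt{\kappa_n}$. In both cases $q\to Q_\kappa(\tau)$.*

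*Proof.* By (7.3),
$$\mathrm P(0<w<1)\sim\kappa_n,\qquad\mathrm E\xi\to1-\tau,\qquad b^2\operatorname{Var}\xi\sim\kappa_n\sigma^2.$$
Since $|a_i|\ge\epsilon/2$ off $B$, we have $b\asymp\sigma\sqrt{\kappa_n}$. Since $f$ is bounded, $b\ge\kappa_n/C$.

Let $\kappa>0$ and suppose $\sigma\to\infty$ along a subsequence. The first relation keeps $L/\sigma$ bounded. Along a further subsequence, $b\xi/\sigma$ tends to a nonaffine function $H(z)$ with $\operatorname{Var}H=\kappa=\mathrm E(H')^2$. This contradicts the equality case of the Gaussian Poincaré inequality. So $\sigma\asymp b\asymp1$, $L$ is bounded, and every limit point solves (2.4). Uniqueness is proved independently in Section 7.2.

Let $\kappa=0$ and suppose $\sigma\to\sigma_0\in(0,\infty]$. The density of $u/\sigma+z$ converges locally uniformly to a positive function, and the second relation keeps $L/\sigma$ bounded. Then $\mathrm P(0<w<1)\asymp b/\sigma\asymp\sqrt{\kappa_n}$, a contradiction. So $\sigma,b\to0$, and the first two relations give the claims. In both cases the limit of $q$ follows from $\bar z\to0$. □

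We record some consequences. A positive fraction of the residuals has each sign. Under $\mathrm P/\kappa_n$, the pair $(w,z)$ has density
$$(b/\kappa_n)\,f(L+bw-\sigma z)\,\varphi_1(z)\le C\varphi_1(z).\tag{7.5}$$
This density converges locally uniformly to a positive function, which is $\varphi_1(z)$ when $\kappa=0$. Let $\vartheta$ be the sum of the limiting marginal densities of $w$ at $0$ and $1$. Then $\vartheta=2$ if $\kappa=0$, and $\vartheta=b\{f_W(L)+f_W(L+b)\}/\kappa$ otherwise. Finally, the empirical law of $\tilde m_i$ on $B$ converges, with its second moment, to a nondegenerate law.

Let $\eta_n=n^{-K}$. A *grid state* is a state with level in $\mathcal T_0$ selected by prescribing $\tau$ or $q$ in $\eta_n\mathbb Z$. There are polynomially many of them.

**Lemma 3.** *We have $\int_{\mathcal T_0}|d\hat\xi/d\tau|^2d\tau=O_P(n^2)$. Moreover, for a large constant $K\ge10$, the following holds with probability tending to one. Every state with level in $[3\epsilon/4,1-3\epsilon/4]$ is within $\eta_n$ in $\tau$ and $q$, and within $n^{-3}$ in $\xi$ and $m$, of a grid state.*

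*Proof.* The solution set of a linear program is Lipschitz in its right-hand side for the Hausdorff distance (Mangasarian and Shiau, 1987). By Lemma 1(a) and Fubini's theorem, $\xi(\tau)$ and $m(q)$ are unique for almost every parameter in the range corresponding to $\mathcal T_0$. Hence they are unique and Lipschitz throughout that range.

For $\Phi_\tau$, the space $E^\perp$ consists of the vectors supported on $B$ with sum zero. The derivative $\dot\xi$ is supported on $B$. So $\dot a=\dot\xi+\mathbf 1\in V^\perp$ has projection $\mathbf 1-\frac n{p+1}1_B$ onto $E$. This projection has squared norm at most $n^2/p$. Its inner product with $m$ is $-n\bar m_B$, where $\bar m_B$ is the mean of $m$ on $B$. Also $m_0=(m-\bar m_B)1_B$, and $|y|\le C|y_0|$ because $y_0=y$ off $B$.

For a typical state, $\bar m_B^2/|m_0|^2\le C/p$, so Lemma 1(d) bounds the conditional mean of $|\dot a|^2$ by $Cn^2$. For any state, $|m_0|\ge n^{-3}/2$ gives the bound $n^C$. Taking expectations and integrating proves the first claim.

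For $\Phi^q$, the derivative $dm/dq\in V$ equals $-1$ on $B$. This determines its projection onto $E^\perp$, which has norm at most $n$. Again $|m_0|\ge n^{-3}/2$. The vector $-y_0$ is the centered restriction of $\xi$ to $B^c$. It is nonzero and $\xi$ is binary there, so $|y_0|\ge1/2$. Lemma 1(d) gives $\int|dm/dq|^2dq=O_P(n^C)$.

Given a state, take the preceding grid value of $\tau$ and the preceding grid value of $q$. By monotonicity, one of the two corresponding states is within $\eta_n$ in both coordinates. The Cauchy–Schwarz inequality finishes the proof. □

**Representation of two states.** Condition on $u$, on one grid state and on its auxiliary variables. Let $P$ project onto $\{\mathbf 1,m,a\}^\perp$, and let $\Phi$ be the function selecting a second grid state. Define $\Psi(v)=\min_s\Phi(v+sm)$ on the range of $P$. Since $m'\perp a$ and $a'\perp m$, the pair $(Pm',-Pa')$ is optimal for $\Psi$ and $V\cap m^\perp$. Here $Pm'=-P\Delta r$ and $Pa'=P\Delta\xi$.

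Form $g$ for this pair with new chi variables $\chi_3,\chi_4$. Let $\zeta$ be $-g$ plus an independent standard Gaussian vector in $\operatorname{span}(\mathbf 1,m,a)$. Put
$$d_1=\frac{|P\Delta r|}{b\chi_3},\qquad d_2=\frac{|P\Delta\xi|}{\chi_4},\qquad e^r=\frac{\Delta r}{bd_1},\qquad e^\xi=\frac{\Delta\xi}{d_2}.$$
Then, for some $\lambda\in\mathbb R^3$,
$$e^r+e^\xi=e:=\zeta+v,\qquad v=\lambda_0+\lambda_1\tilde m+\lambda_2a.\tag{7.6}$$
Because $\Gamma$ is monotone, $e_i^r$ and $e_i^\xi$ have the same sign, and (7.6) determines both as piecewise affine functions of $(u_i,z_i,\zeta_i)$.

Call the pair typical if this array is typical and $\chi_3^2,\chi_4^2$ are within factors $1\pm1/\log n$ of their means. Apply Lemma 1(b) to $\Psi$, then Lemma 1(c) with Cauchy–Schwarz, and then Lemma 1(b) to the first state. On the event that $|P\Delta r|,|P\Delta\xi|\ge\eta_n^2$ and the chi variables are in range, the array is atypical with probability at most $n^C\pi_n^{1/2}$.

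A union bound now gives an event $\Omega_n$, with probability tending to one, on which the approximation of Lemma 3 holds and all grid states and all such pairs are typical. From here on we argue deterministically along arbitrary sequences of outcomes in $\Omega_n$ and of grid states, passing to subsequences as needed. This yields uniform convergence in probability. Let $S$ be the set of indices that lie on different segments of $\Gamma$ in the two states.

**Lemma 4.** *If $\Delta\tau,\Delta q\ge\eta_n$ and $|S|=o(n)$, then the pair is eventually typical.*

*Proof.* We have $P\Delta\xi=a'-sa$ for some scalar $s$. Evaluate this at an index with $\xi_i=\xi_i'=1$ and at one with $\xi_i=\xi_i'=0$. The two values give $\Delta\tau\le3|P\Delta\xi|$.

Suppose $|P\Delta r|<\eta_n^2$. Then $|\Delta r_i+\Delta q-sm_i|<\eta_n^2$ for some $s$ and all $i$. For $i\in B'\setminus B$, by (7.4), this places $u_i$ within $\eta_n^2$ of one of two affine functions of $z_i$. Typicality of the first state allows only $O(\log^2n)$ such indices. So $B\cap B'$ contains two indices $i,j$. There $\Delta r$ vanishes, and $|m_i-m_j|\ge n^{-3}$. As $|m|\le n$, we obtain $\Delta q\le3n^4\eta_n^2<\eta_n$, a contradiction. □

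### 7.2 Proofs for Section 2

*Proof of Proposition 2.1.* Take solutions at levels $\tau,\tau'$, built on the same $(u,z)$. Put $a=\xi-(1-\tau)$, $m=ba-\sigma z$, $q=L+b(1-\tau)$ and $r=u-q-m$, so that $(r,\xi)\in\Gamma$. Let $\|\cdot\|$ be the $L^2$ norm. Gaussian integration by parts and (2.4) give $\mathrm E[za]=\kappa\sigma/b=\sqrt\kappa\|a\|$. Hence $\mathrm E[am']=b'(\mathrm E[aa']-\|a\|\|a'\|)$, and
$$0\le\mathrm E[\Delta r\Delta\xi]=\Delta\tau\Delta q-(b+b')\big(\|a\|\|a'\|-\mathrm E[aa']\big).$$
If $\Delta\tau\Delta q\le0$, then $a'$ is a positive multiple of $a$. Their supports are $[\tau'-1,\tau']$ and $[\tau-1,\tau]$, so $\tau=\tau'$ and $a=a'$. Comparing the two affine functions on $\{0<\xi<1\}$ shows that the parameters agree. This proves uniqueness and strict monotonicity. The compactness argument in Lemma 2 gives existence. Applied to exact solutions, it also gives continuity. □

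### 7.3 Proofs for Section 3

The main step is the following lemma, which is proved after the theorems.

**Lemma 5.** *There is a positive continuous function $c=c(\tau)$, equal to $1$ if $\kappa=0$, with the following property. Consider pairs of grid states whose first level tends to $\tau\in\mathcal T$, with $\Delta\tau,\Delta q\ge0$ and $\Delta\tau\Delta q=o(\kappa_n^2)$. After passing to a subsequence, either $\Delta\tau+\Delta q=o(h_n)$, or*
$$\Delta q\sim\frac{cb}{\kappa_n}\Delta\tau,\qquad\frac{|\Delta\xi|^2}p\sim\Big(\frac{9\pi c^2}{2\vartheta^2}\Big)^{1/3}\Big(\frac{\Delta\tau}{\kappa_n}\Big)^{4/3},\qquad\frac{|\Delta m|^2}{|\Delta\xi|^2}\sim b^2\,\frac{n-p}p.\tag{7.7}$$

*Proof of Theorem 3.1.* We first check the claims about $\Lambda$. Since $\psi''(s)=2(1-|s|)_+$, the map $v\mapsto\mathrm E\psi(t+\sqrt v\zeta)-v$ is strictly decreasing. It is nonnegative at $0$ and tends to $-\infty$. So $\Lambda$ is well defined and continuous, with $\Lambda(0)=0$. As $t\downarrow0$, (3.1) gives $3t^2\sim\mathrm E|t+\sqrt\Lambda\zeta|^3$. Hence $t=o(\sqrt\Lambda)$, and $\mathrm E|\zeta|^3=2\sqrt{2/\pi}$ gives the first part of (3.2). The bound $|\psi(s)-|s||\le1/3$ gives the second.

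By Lemma 3 it suffices to treat grid states with $h=\Delta\tau\ge h_n/2$.

**Part I: $h=o(\kappa_n)$.** Eventually $\Delta q\le\kappa_n$. Otherwise an intermediate grid state with $\Delta q\in[\kappa_n/2,\kappa_n]$ would contradict both alternatives of Lemma 5. So (7.7) holds. Sum its first relation over intervals with lengths between $h_n$ and $3h_n$. Together with Lemma 2, this shows that $Q_\kappa'=c\lim(b/\kappa_n)$ and proves (a) in its full range. The other two relations give (b), and also (c) and (d) for $h=o(\kappa_n)$. It remains to consider $\kappa=0$.

**Part II: $h/\kappa_n\to t\in(0,\infty)$.** By (a), the sum in (2.3) is $O(p\kappa_n)$. An index in $S\setminus(B\cup B')$ contributes at least $|r_i|$, and only $O(p)$ indices have $|r_i|\le\kappa_n$. So $|S|=O(p)$, and Lemma 4 applies.

The vector $\Delta\xi$ has $O(p)$ nonzero entries, bounded by one, with sum $-nh$. Thus $|\Delta\xi|^2\asymp p$. It is orthogonal to $m$, and its projection onto $\operatorname{span}(\mathbf 1,a)$ has squared norm $O(p^2/n)$. Therefore $|\Delta\xi|^2\sim pd_2^2$ and $d_2\asymp1$. Taking the inner product of (7.6) with $a$ gives $\lambda_2\to0$.

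An index stays in $B$ only if $\zeta_i$ lies in a given interval of length $1/d_2$. So $|B\setminus B'|\ge p/C$. Given $(z,\zeta)$, entering $B'$ from either side confines $w$ to an interval of length at most $d_1/d_2$. Since $|B|$ and $|B'|$ differ by at most one, (7.5) and typicality give $d_1\ge1/C$.

Along a subsequence, $e/(1+|\lambda|)$ tends to a nonzero affine function of $(z,\zeta)$ alone, because $\tilde m+z\to0$. If $d_1(1+|\lambda|)\to\infty$, then (7.5) gives $\mathrm P(S)/\kappa_n\to\infty$, contradicting $|S|=O(p)$. We may therefore assume that $d_1,d_2$ have positive limits and that $\lambda$ converges.

By (7.3) and dominated convergence, the averages $\mathbb M_n$ below tend to integrals against $dw\,\varphi_1(z)dz\,\varphi_1(\zeta)d\zeta$, with $e=\zeta+\lambda_0-\lambda_1z$. For a given $e$, the mass leaving the middle segment is $d_2\min(|e|,1/d_2)$ and the mass entering it is $d_1\min(|e|,1/d_2)$. So $d_1$ and $d_2$ have a common limit $d$. In the limit $\Delta\xi=\operatorname{clip}(w+de)-\operatorname{clip}(w)$, and
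$$\int\Delta\xi\,dw=de,\qquad\int(\Delta\xi)^2dw=\psi(de).$$
The identities $\mathbb M_n\Delta\xi=-h/\kappa_n$ and $\mathbb M_n[\tilde m\Delta\xi]=0$ give $d\lambda_0=-t$ and $\lambda_1=0$. Hence $d^2=\mathrm E\psi(d\zeta-t)$, which proves (c).

The component of $e^r$ along $m$ is negligible, since $\mathbb E_n[\tilde me^r]=\mathbb E_n[\tilde me]\to0$. So $|\Delta m|^2\sim|P\Delta r|^2\sim nb^2d^2$, which proves (d).

**Part III: $h/\kappa_n\to\infty$ and $h\to0$.** Let $M=\sum_i(\Delta\xi_i)_-$, so that $M\ge nh$. Indices with $\Delta\xi_i<0$ have $r_i\ge0\ge r_i'$. For fixed $s>0$, typicality gives $|\{i:0\le r_i\le sh\}|\sim nhs/\varsigma$. If $M\ge\theta nh$ for a constant $\theta$, then
$$\sum_ir_i(\Delta\xi_i)_-\ge\int_0^\infty\big(M-|\{i:0\le r_i\le s\}|\big)_+ds\ge\{\theta^2/2-o(1)\}\varsigma nh^2.$$
The same holds with $-r_i'$ in place of $r_i$. By (2.3) and (a), the two sums total at most $\{1+o(1)\}\varsigma nh^2$. So $M\sim nh$, and $\sum_i|\Delta\xi_i|=2M-nh\sim nh$. Off $B\cup B'$ we have $|\Delta\xi_i|\in\{0,1\}$. Hence $|\Delta\xi|^2\sim nh$, which completes (c). □

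*Proof of Theorem 3.2.* We have
$$x^T\{\hat\beta(\tau)-\beta^*\}=\nu\,\langle\Theta,m(\tau)\rangle,\qquad\Theta=\mathbf X(\mathbf X^T\mathbf X)^{-1}x/\nu.\tag{7.8}$$
The law of $\mathbf X$ is invariant under orthogonal maps of $\mathbf 1^\perp$. So, given $(u,V)$, we may write $\Theta=Z/|Z|$ with $Z$ standard Gaussian in $V$, and $|Z|^2\sim p$. The set of states depends only on $(u,V)$. By Lemma 3 we may restrict to grid states.

After replacing $|Z|$ by $\sqrt p$, the normalized process is conditionally Gaussian. Theorem 3.1 shows that its increment variances converge to those claimed. With the triangle inequality, it also bounds the canonical distance by $C(|t-s|\vee h_n/h)^{2/3}$. There are at most $n^C$ grid states, and $h_n/h\le1/\log n$. So Dudley's entropy integral up to a small radius $\varepsilon$ is at most $C\varepsilon\sqrt{\log(1/\varepsilon)}+C\log^{-1/6}n$. This gives asymptotic equicontinuity. □

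*Proof of Proposition 3.3.* Apply Lemma 3 and the Cauchy–Schwarz inequality. The ratio of $n^2h^2$ to $p(nh/p)^{4/3}$ is $(nh\sqrt p)^{2/3}$. □

*Proof of Lemma 5.* Assume first that $\Delta\tau,\Delta q\ge\eta_n$.

**Step 1: few indices turn a corner.** Fix $\varepsilon>0$ and use the coordinates $(r/\kappa_n,\xi)$. By (7.5), in each state at most $\{C\varepsilon+o(1)\}p$ indices are within $\varepsilon$ of a corner. Every other index in $S$ contributes at least $\varepsilon^2\kappa_n$ to the sum in (2.3), which is $o(p\kappa_n)$. So $|S|=o(p)$, and the pair is typical by Lemma 4. Off $S$ we have
$$e^\xi=1_Be,\qquad e^r=1_{B^c}e.\tag{7.9}$$

**Step 2: preliminary bounds.** We have $|Pe^\xi|^2\sim p$ and $e^\xi-Pe^\xi\in\operatorname{span}(\mathbf 1,a)$. The vector $e^\xi$ vanishes on $B^c\setminus S$, where $a$ takes each of its two values at least $n/C$ times. Hence $|e^\xi|^2=O(p)$. The inner product of (7.6) with $a$ then gives $\lambda_2=O(1)$. On $B\setminus S$ we have $e^\xi=e$, and $\tilde m$ has a nondegenerate limit law there. So $\lambda_0,\lambda_1=O(1)$.

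It follows that $e\le-1$ when $|z|\le1$ and $\zeta\le-C$. Such a point turns a corner if $0<w<\min(1,d_2)$ or $1<w<1+d_1$. By (7.5), $\mathrm P(S)/\kappa_n\ge\min(1,d_1\vee d_2)/C$. Step 1 and typicality give $d_1,d_2\to0$.

Put $d_*=\log^7n/p$ and $\bar d=d_1\vee d_2\vee d_*$, so that $\bar d\to0$. On $S$, the variable $w$ is within $C\bar d(1+|z|+|\zeta|)$ of $\{0,1\}$. By (7.3) and (7.5),
$$\mathbb M_n[1_S(1+z^2+\zeta^2)]=O(\bar d).\tag{7.10}$$
Moreover, for functions supported on $S$, (7.3) gives $\mathbb M_nG=\mathrm EG/\kappa_n+o(\bar d)$.

**Step 3: the linear relations.** Put $\delta=\Delta\tau/(\kappa_nd_2)$. Conditions (2.2) give the exact identities
$$\mathbb M_ne^\xi=-\delta,\qquad\mathbb M_n[\tilde me^\xi]=0,\qquad\mathbb E_n[ae^r]=0,\qquad\mathbb M_n[e^re^\xi]=-\delta\,\mathbb E_ne^r.\tag{7.11}$$
Insert (7.9) into the first three. The error on $S$ is $O(\bar d)$ by (7.10). The terms containing $\zeta$ have population mean zero, so they are $O(\log^3n/\sqrt p)$ by (7.3). Up to errors $o(\sqrt{\bar d})$, therefore,
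$$\mathbb M_n[1_Bv]=-\delta,\qquad\mathbb M_n[1_B\tilde mv]=0,\qquad\mathbb E_n[1_{B^c}av]=0,\tag{7.12}$$
and likewise $\mathbb E_ne^r=\mathbb E_n[1_{B^c}v]$.

The matrix of (7.12), viewed as a system for $\lambda$, converges. We claim that the limit is invertible, and that its solution $v$ for $\delta=1$ has $c:=-\mathrm E[1_{B^c}v]>0$. If $\kappa=0$, the limit is upper triangular with diagonal $(1,1,\tau(1-\tau))$. Then $v=-1$ and $c=1$.

If $\kappa>0$, write $v=v_1+v_2$ with $v_2=\lambda_2a$. Since $\mathrm E[v_1v_2]=0$,
$$\mathrm E[1_Bv_1v]+\mathrm E[1_{B^c}v_2v]=\mathrm EH^2,\qquad H=1_Bv_1-1_{B^c}v_2.$$
The right side is positive definite in $\lambda$, which gives invertibility. At the solution, $\mathrm EH=\mathrm E[1_Bv]=-\kappa$ and $\mathrm EH^2=-\kappa\lambda_0$. So $c=-\lambda_0-\kappa=\operatorname{Var}(H)/\kappa$. This is positive, because $a$ takes both signs on $B^c$ and so $H$ cannot equal the constant $-\kappa$. Continuity of $c$ follows from Proposition 2.1.

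We conclude that
$$\lambda=O(\delta)+o(\sqrt{\bar d}),\qquad-\mathbb E_ne^r=\{c+o(1)\}\delta+o(\sqrt{\bar d}).\tag{7.13}$$
The last identity in (7.11), together with (7.10), gives $\delta=O(\sqrt{\bar d})$. In particular $\lambda\to0$.

If $\bar d=d_*$, then $\Delta\tau=\kappa_nd_2\delta$ and $\Delta q=-bd_1\mathbb E_ne^r$ are both $O(\kappa_nd_*^{3/2})=o(h_n)$. This is the first alternative.

**Step 4: the cubic balance.** Now let $\bar d=d_1\vee d_2$. Consider a point at distance $d_1s$ outside a corner, or $d_2s$ inside it, and moving toward it. It turns the corner when $|e|>s$. Unless it also turns the other corner, it then has $e^re^\xi=s(|e|-s)$. Since $\lambda\to0$ and $\bar d\to0$, dominated convergence under (7.5) and Step 2 give, up to $o(\bar d)$,
$$\frac{|B'\setminus B|}p=\vartheta d_1\mathrm E\zeta_+,\qquad\frac{|B\setminus B'|}p=\vartheta d_2\mathrm E\zeta_+,\qquad\mathbb M_n[e^re^\xi]=\vartheta(d_1+d_2)\frac{\mathrm E\zeta_+^3}6.$$
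The two counts differ by at most one, so $d_1\sim d_2$. As $\mathrm E\zeta_+^3=\sqrt{2/\pi}$, relations (7.11) and (7.13) yield
$$\frac\vartheta3\sqrt{\frac2\pi}\;d_2\sim c\,\delta^2=\frac{c\,(\Delta\tau)^2}{\kappa_n^2d_2^2}.$$
In particular $\delta\asymp\sqrt{\bar d}$, so (7.13) gives $\Delta q\sim bd_1c\delta\sim cb\,\Delta\tau/\kappa_n$. Finally, (7.9), (7.10) and $\lambda\to0$ give $|\Delta\xi|^2\sim pd_2^2$ and $|\Delta m|^2\sim(n-p)b^2d_1^2$. This proves (7.7).

**Step 5: increments below the mesh.** If both $\Delta\tau$ and $\Delta q$ are below $\eta_n$, the first alternative holds. If only one is, move the second state forward to a grid state at which that increment lies in $[\eta_n,2\eta_n]$. Its level stays in $\mathcal T_0$ by Lemma 2, because $Q_\kappa$ is strictly increasing. The other increment can only grow, and the product is $O(\eta_n)=o(\kappa_n^2)$. Either alternative for the new pair forces both increments to be $o(h_n)$. The same then holds for the original pair. □

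### 7.4 Proofs for Sections 4 and 5

*Proof of Theorem 4.1.* By duality, $Y^Ta(\tau)$ is the minimal check loss. It is concave in $\tau$, with derivative $n\{\bar Y-\hat Q(\tau)\}$ almost everywhere. Hence
$$\hat\varsigma_h(\tau)=h^{-2}\int_0^h\{\hat Q(\tau+s)-\hat Q(\tau+s-h)\}\,ds.$$
Apply Theorem 3.1(a) on a slightly larger interval. □

*Proof of Theorem 5.1.* By (7.8), the variable $\sqrt p\,x^T(\hat\beta-\beta^*)/(\nu|m|)$ is asymptotically standard normal. Lemma 2 gives $|m|^2/|a|^2=b^2\chi_1^2/\chi_2^2\sim\kappa_n\omega^2$. So Theorem 3.1(d) gives $\hat s^2\sim\nu^2|m|^2/p$, uniformly in $\tau$. The joint law of $(u,V,\Theta)$ does not depend on $x$, $\beta^*$ or the design covariance. This proves (a).

In the setting of (b), uniqueness in (2.4) gives $L=-b/2$. By symmetry, $v=-1$ solves the limit of (7.12) with $\delta=1$. So $c=1-\kappa$ and $(Q_\kappa')^2=(1-\kappa)\omega^2$. Since $a^2=1/4$ off $B$, the ratio of the true limiting variance to the classical one is
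$$\frac{\omega^2\,\mathrm Ea^2}{(Q_\kappa')^2/4}=1+\frac{4\,\mathrm E[a^21_B]}{1-\kappa}>1.\qquad\square$$
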